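# On the maximal entropy of cross-coupled Rulkov neural maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how chaotic Disca's cross-coupling of Rulkov maps can be. Let $H_N(\mu)$ be the supremum, over all gains and external currents, of the topological entropy of $N$ cross-coupled neurons with nonlinearity $1/(1+x^2)$ and common slow rate $\mu\in(0,1)$. We construct networks showing that $H_N(\mu)\ge N\log 3-O_\mu(\sqrt N)$, and we prove that $H_N(\mu)\le N\log3$. The examples have large gains and large, unequal currents, and the chaotic sets constructed are repelling. For a single Rulkov map with $\mu\le1/100$, we prove that the supremum is exactly $\log(1+\sqrt3)$. For two neurons it lies between $\log(2+2\sqrt2)$ and $\log7$. Compared with independent neurons, cross-coupling therefore lowers the maximal entropy when $N=2$, and raises it when $\mu\le1/100$ and $N\ge\max\{2/\mu,460\}$.

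*Keywords:* coupled Rulkov maps, topological entropy, anti-integrable limit, degree growth

*MSC 2020:* 37B40; 37D45; 37N25; 39A33

## 1. Introduction

Maps in two variables are among the simplest neuron models that produce irregular spikes and bursts [1]. A much studied example is the chaotic Rulkov map [2],

$$
x_{n+1}=\alpha f(x_n)+y_n,\qquad y_{n+1}=y_n-\mu(x_n-\sigma),\qquad f(x)=\frac1{1+x^2},
\tag{1}
$$

with gain $\alpha>0$, slow rate $\mu\in(0,1)$ and external current $\sigma\in\mathbb R$. Its chaotic regimes have been explored numerically, for instance in [3, 4]. Ge and Cao [5] found parameters for which it has a snap-back repeller.

Disca [6] introduced a cross-coupling of two such maps, in which each neuron receives the nonlinear term of the other. His main theorem transfers a snap-back repeller of order two to a generalized snap-back repeller of two identical coupled neurons, under closeness and nondegeneracy assumptions. He also proposed a version with $N$ neurons and suggested extending his results to it. The theorems of [5, 6] are qualitative. To our knowledge, the largest possible entropy has not been determined for any of these systems, including (1).

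Here we show how far these results can be strengthened quantitatively. For every $\mu\in(0,1)$, the supremum of the entropy per neuron tends to $\log3$ as $N\to\infty$. This rate cannot be explained by chaos inherited from the individual neurons: for $\mu\le1/100$, the supremum for (1) is exactly $\log(1+\sqrt3)<\log3$. In our examples about $2\sqrt N$ neurons generate a common input, under which each remaining neuron can choose freely among three inverse branches at most time steps.

Two general ideas are borrowed. The upper bounds start from Gromov's volume argument [7], which Dinh and Sibony extended to rational maps [8]. The lower bounds use a singular limit in the spirit of the anti-integrable limit of Aubry and Abramovici [9, 10]. Whether a real map attains its complex entropy bound has been studied for Hénon maps [11] and for surface automorphisms [12]. The new ingredients here are the design of the common input, the analysis of forbidden itineraries for (1), and the degree counts.

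Section 2 fixes the model and the notation. Section 3 proves the main theorem on large networks. Section 4 treats one and two neurons, and Section 5 lists open questions. Appendix A constructs a numerical sequence needed for the main theorem.

## 2. Cross-coupling of $N$ Rulkov maps

For $N\ge2$, the network proposed in [6] is the map $F(x,y)=(x',y')$ of $\mathbb R^{2N}$ given by

$$
x_j'=\sum_{i\ne j}\alpha_if(x_i)+y_j,\qquad y_j'=y_j-\mu_j(x_j-\sigma_j),\qquad j\in[N]=\{1,\dots,N\}.
\tag{2}
$$

The case $N=2$ is the system analyzed in [6]. The first equation reads $x'=Mu+y$, where $u_i=\alpha_if(x_i)$ and $M$ has zeros on the diagonal and ones elsewhere. For $N=1$ we put $M=1$, so that $F$ is the map (1).

**Definition 1 (maximal entropy).** Let $h(F)$ be the supremum of $h_{\rm top}(F|_K)$ over compact sets $K\subset\mathbb R^{2N}$ with $F(K)\subset K$. Let $H_N(\mu)$ be the supremum of $h(F)$ over all $\alpha_j>0$ and $\sigma_j\in\mathbb R$, with $\mu_1=\dots=\mu_N=\mu$.

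Entropy is additive under products. The corresponding supremum for $N$ independent copies of (1) is therefore $NH_1(\mu)$.

## 3. Maximal entropy under cross-coupling

### 3.1. An upper bound

We use the following classical inequality; see [13, §15].

**Theorem 1 (Lelong).** *A closed $d$-dimensional complex submanifold of a Euclidean ball of radius $\rho$ in $\mathbb C^k$ that passes through the centre has $2d$-dimensional volume at least $\pi^d\rho^{2d}/d!$.*

Put $d=2N$ and let $K$ be as in Definition 1. Choose any $\eta>0$ such that $F$ is holomorphic on the complex $\eta$-neighbourhood of $K$. Let $\Omega_T$ be the open set of $p\in\mathbb C^d$ for which some $q\in K$ satisfies $|F^np-F^nq|<\eta$ for $0\le n<T$.

A choice $I$ of $d$ among the $dT$ coordinates of $(p,Fp,\dots,F^{T-1}p)$ defines a map $\pi_I\colon\Omega_T\to\mathbb C^d$. Call $p$ *regular* if $\det D\pi_I(p)\neq0$. Let $D_T$ be the largest number of regular points in a fibre of any $\pi_I$.

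**Lemma 1 (after Gromov).** $h_{\rm top}(F|_K)\le\limsup_{T\to\infty}T^{-1}\log D_T$.

*Proof.* The orbit segments of the points of $\Omega_T$ form a $d$-dimensional complex manifold $\Gamma_T\subset\mathbb C^{dT}$. Its coordinates are bounded by a constant $r$ independent of $T$. The Cauchy–Binet and area formulas give

$$
\operatorname{vol}\Gamma_T=\sum_I\int_{\Omega_T}|\det D\pi_I|^2\le(dT)^d(\pi r^2)^dD_T .
$$

Let $\rho<\eta$, and take a $(T,2\rho)$-separated subset of $K$. The balls of radius $\rho$ about its orbit segments are disjoint. In each ball, $\Gamma_T$ is the closed submanifold defined by $z_{n+1}=F(z_n)$. By Theorem 1, the separated set has at most $d!\,\operatorname{vol}\Gamma_T/(\pi^d\rho^{2d})$ points. ∎

**Corollary 1.** *For all values of the parameters in (2), $h(F)\le N\log3$.*

*Proof.* Regard the initial state and the $NT$ numbers $u_{j,n}$, $0\le n<T$, as unknowns. Every coordinate of the orbit is an affine function of them. A fibre of $\pi_I$ lies in the solution set of $2N$ affine equations and the $NT$ cubic equations $u_{j,n}(1+x_{j,n}^2)=\alpha_j$. Regular points are isolated solutions, so Bézout's theorem gives $D_T\le3^{NT}$. ∎

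### 3.2. Inverse branches at large gain

Fix $\mu\in(0,1)$ and $\delta\in\mathbb R^N$. Set

$$
\alpha_j=\varepsilon^{-4},\qquad \mu_j=\mu,\qquad\sigma_j=\frac{\delta_j}{\mu\varepsilon^2},\qquad (X,Y)=\varepsilon^2(x,y).
\tag{3}
$$

The map becomes $X'=Mu+Y$, $Y'=Y-\mu X+\delta$, where now $u_j=\varepsilon^2/(\varepsilon^4+X_j^2)$. The preimages of $(X',Y')$ are given by

$$
Mu+\mu X=t:=X'-Y'+\delta,\qquad Y=Y'+\mu X-\delta .
\tag{4}
$$

As $\varepsilon\to0$, the relation between $u_j$ and $X_j$ degenerates to $u_j\ge0$, $u_jX_j=0$.

Let $S\subset[N]$, with $|S|\ne1$ if $N\ge2$. Then the submatrix $M_{SS}$ is invertible or empty. Hence the linear system (4) has a unique solution with

$$
X_j=0\quad(j\in S),\qquad u_j=0\quad(j\notin S).
$$

This defines a map $G_S(X',Y')=(X,Y)$ on all of $\mathbb R^{2N}$. It is jointly linear in $(X',Y',\delta)$.

**Definition 2 (admissible word).** The set $S$ is *admissible* at $(X',Y')$ if this solution has $u_j>0$ for $j\in S$ and $X_j\neq0$ for $j\notin S$. A word $(S_1,\dots,S_k)$ is admissible at $P$ if each $S_i$ is admissible at $G_{S_{i-1}}\circ\dots\circ G_{S_1}(P)$. Its *weight* is $2^{|S_1|+\dots+|S_k|}$.

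We call $([N],\emptyset,[N])$ the *reset word*. It acts by

$$
(X,Y)\mapsto(0,Y-\delta)\mapsto\big((2\delta-Y)/\mu,\,0\big)\mapsto P_*:=(0,-\delta),
\tag{5}
$$

so its composite map is constant.

**Lemma 2.** *Consider a nonempty family of words of length $k$ that are admissible at $P_*$ and end with the reset word. Let $\mathcal N$ be its total weight. Then the map with parameters (3) satisfies $h(F)\ge k^{-1}\log\mathcal N$ for all small $\varepsilon>0$.*

*Proof.* Let $S$ be admissible at $P$, and choose a sign for each $j\in S$. Substitute in (4)

$$
X_j=\pm\varepsilon\sqrt{u_j^{-1}-\varepsilon^2}\quad(j\in S),\qquad u_j=\frac{\varepsilon^2}{\varepsilon^4+X_j^2}\quad(j\notin S).
$$

By admissibility, the resulting equations for $(u_S,X_{S^c})$ are smooth near $\varepsilon=0$. At $\varepsilon=0$ they are linear and block triangular, with invertible diagonal blocks $M_{SS}$ and $\mu\,\mathrm{Id}$. The implicit function theorem gives $2^{|S|}$ inverse branches of $F$ on a fixed neighbourhood of $P$. They converge to $G_S$ in $C^1$.

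Composing along the words gives $\mathcal N$ inverse branches of $F^k$ on a small closed ball $\mathcal B$ centred at $P_*$. By (5), they converge in $C^1$ to the constant $P_*$. For small $\varepsilon$ they are therefore contractions of $\mathcal B$ into its interior.

Their images are disjoint, because the forward orbit of an image point determines the word and the signs. Indeed, $u_j$ is bounded away from zero for $j\in S$ and tends to zero for $j\notin S$, and the chosen sign is that of $X_j$. The limit set of the contractions thus carries a full shift on $\mathcal N$ symbols for $F^k$. ∎

### 3.3. The main theorem

**Theorem 2.** *For every $\mu\in(0,1)$ there is a constant $B_\mu$ such that, for all $N\ge2$,*

$$
N\log3-B_\mu\sqrt N\le H_N(\mu)\le N\log3 .
$$

*If $\mu\le1/4$ and $N\ge2/\mu$, then $H_N(\mu)\ge N\log3-2\sqrt N$. The lower bounds hold already for networks whose neurons differ only in their external currents.*

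*Proof.* The upper bound is Corollary 1. For the lower bound, we build a backward orbit along which most neurons satisfy both $u_j=0$ and $X_j=0$ at most steps. We then perturb the currents so that both alternatives become admissible.

*Step 1: an auxiliary sequence.* Let $\ell=\lceil2\sqrt N\rceil$. We may assume $N\ge8$, so that $3\le\ell\le N$. Given $A\in\mathbb R$ and $c_2,\dots,c_\ell>0$, put $c_m=0$ for all other $m$, and

$$
C_m=\sum_{i\le m}c_i,\qquad Q_m=Am+C_m-\frac{c_{m-1}}\mu .
$$

We require

$$
0\le(m+2)Q_m<2(N-1)c_m\qquad(2\le m\le\ell),
\tag{6}
$$

$$
Q_{\ell+1}>0,\qquad A(\ell+2+\mu)+C_\ell>0 .
\tag{7}
$$

Let $\mathcal M=\{m:2\le m\le\ell,\ Q_m=0\}$ and $L=|\mathcal M|$. Appendix A provides such data in two cases:

- for $\mu\le1/4$ and $N\ge2/\mu$, with $L=\ell-2$;
- for $\mu>1/4$ and $N$ large in terms of $\mu$, with $L=\ell-O_\mu(1)$.

The finitely many remaining values of $N$ are covered by enlarging $B_\mu$.

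*Step 2: the currents and the words.* Put $w_m=Q_m/(N-1)$ and

$$
\delta_j=1-\frac{c_j-w_j}{j}\quad(2\le j\le\ell),\qquad \delta_j=1\quad(j>\ell),\qquad\delta_1=A+\sum_{j=2}^\ell(1-\delta_j).
$$

Then $\sum_j\delta_j=N-1+A$. By (6),

$$
1-\delta_j>\frac{c_j}{j+2}\qquad(2\le j\le\ell).
\tag{8}
$$

Hence $\delta_1>A+C_\ell/(\ell+2)$, which is positive by (7). Conditions (6) and (7) are homogeneous in $(A,c)$. After multiplying $(A,c)$ by a small positive number, we have $0<\delta_j<1$ for every $j\le\ell$.

We number the backward steps from $2$, and consider all words $(S_2,\dots,S_{\ell+3})$ with

$$
S_m=[N]\setminus(\{m\}\cup V_m)\quad(2\le m\le\ell),\qquad(S_{\ell+1},S_{\ell+2},S_{\ell+3})=([N],\emptyset,[N]).
$$

Here $V_m$ is an arbitrary subset of $\{\ell+1,\dots,N\}$ if $m\in\mathcal M$, and is empty otherwise.

Apply such a word to $P_*$. Let $t_m$ be the vector $t$ of (4) at step $m$. Let $v_m=-\mu X$, where $X$ is produced at that step, and set $v_1=0$. By (4), after step $m$ we have $Y=-m\delta-\sum_{i\le m}v_i$. Therefore

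$$
t_m=m\delta+\sum_{i<m}v_i-\frac{v_{m-1}}\mu .
\tag{9}
$$

Let $W_m=\sum_ju_j$ at step $m$, and call $W_m-t_{j,m}$ the *margin* of neuron $j$. Since $(Mu)_j=W_m-u_j$, the margin equals $u_j$ for $j\in S_m$ and $v_{j,m}$ for $j\notin S_m$. A step is thus admissible whenever all its margins are positive. Summing the margins gives

$$
(N-1)W_m=\sum_jt_{j,m}+\sum_{j\notin S_m}(W_m-t_{j,m}),
\quad\text{that is,}\quad
(|S_m|-1)W_m=\sum_{j\in S_m}t_{j,m}.
\tag{10}
$$

This equation determines $W_m$. Formulas (9) and (10) hold for every vector $\delta$.

*Step 3: the unperturbed orbit.* Let $e_j$ be the standard basis vectors. We claim that, for each of our words,

$$
W_m=m+w_m\quad(2\le m\le\ell+1),\qquad v_m=c_me_m\quad(2\le m\le\ell),\qquad v_{\ell+1}=0.
$$

Suppose this holds before step $m$. Then (9) gives

$$
t_{j,m}=m\delta_j+c_j\mathbf 1_{j<m}-\frac{c_j}\mu\mathbf 1_{j=m-1}.
\tag{11}
$$

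Try $W_m=m+w_m$ in (10). If $m\le\ell$, neuron $m$ has margin $c_m$, and the neurons of $V_m$ have margin $w_m=0$. If $m=\ell+1$, no neuron is omitted and $c_m=0$. In both cases the right side of the first equation in (10) is

$$
m(N-1+A)+C_m-c_{m-1}/\mu=(N-1)(m+w_m).
$$

This proves the claim, and it proves (11) for $2\le m\le\ell+2$.

In this range, $t_{j,m}=m$ for $j>\ell$, while $t_{j,m}<m$ for $j\le\ell$. The inequality follows from $\delta_j<1$ and $\mu<1$ when $j=1$ or $m\le j+1$, and from (8) otherwise. Consequently all margins at steps $2,\dots,\ell+1$ are positive, except those with $j>\ell$ and $m\in\mathcal M$, which vanish.

Step $\ell+2$ is admissible, because $t_{j,\ell+2}=(\ell+2)\delta_j+c_j>0$. By (5), $t_{\ell+3}=t_{\ell+2}/\mu+\delta$. The entries of this vector are at most $\tau=(\ell+2)/\mu+1$. By (7), their sum is

$$
(N-1)\tau+\frac{A(\ell+2+\mu)+C_\ell}{\mu}>(N-1)\tau .
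$$

Thus $W_{\ell+3}>\tau$, and all margins at the last step are positive.

*Step 4: the perturbation.* For small $\theta>0$, replace $\delta$, also in $P_*$, by

$$
\delta+\sum_{i\in\mathcal M}\theta^{\ell+1-i}(e_1-e_i).
$$

There are finitely many words, so all strict inequalities of Step 3 persist. For a fixed word, the margins are linear in $\delta$. We may therefore compute the contribution of each vector $e_1-e_i$ separately.

At steps $m<i$, both $1$ and $i$ belong to $S_m$. By induction, (9) and (10) give $t_m=m(e_1-e_i)$, $W_m=0$ and $v_m=0$. At step $i$, neuron $i$ is omitted, so $W_i=i/(|S_i|-1)$, while $t_{j,i}=0$ for $j>\ell$.

It follows that, for $j>\ell$ and $m\in\mathcal M$, the perturbed margin is

$$
\frac{m}{|S_m|-1}\,\theta^{\ell+1-m}+O(\theta^{\ell+2-m}).
$$

For one sufficiently small $\theta$, all our words are therefore admissible at $P_*$.

*Step 5: counting.* The words have length $\ell+2$. For each $m\in\mathcal M$, every neuron $j>\ell$ contributes a factor $2+1=3$ to the total weight. Lemma 2 gives parameters for which

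$$
h(F)\ge\frac{\big(2N+(\ell-1)(N-1)\big)\log2+L(N-\ell)\log\frac32}{\ell+2}.
\tag{12}
$$

The right side is at least $L(N-\ell)\log3/(\ell+2)=N\log3-O_\mu(\sqrt N)$.

When $L=\ell-2$, (12) and $\log2<2\log\frac32$ give

$$
\begin{aligned}
N\log3-h(F)&\le\frac{N\log\frac{81}8+(\ell-1)\log2+\ell(\ell-2)\log\frac32}{\ell+2}\\
&\le\frac{N\log\frac{81}8}{\ell+2}+(\ell-1)\log\tfrac32
\le\Big(\tfrac12\log\tfrac{81}8+2\log\tfrac32\Big)\sqrt N<2\sqrt N .
\end{aligned}
$$

∎

*Remark 1.* The finitely many contractions in Lemma 2 persist under small changes of all the parameters $\alpha_j,\mu_j,\sigma_j$. Thus (12) holds on a nonempty open set of networks (2).

## 4. One and two neurons

Both lower bounds of this section come from the same family of words.

**Lemma 3.** *For every $\mu\in(0,1)$, $H_1(\mu)\ge\log(1+\sqrt3)$ and $H_2(\mu)\ge\log(2+2\sqrt2)$. The second bound holds already for the supremum over identical neurons.*

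*Proof.* Let $N\le2$ and $\delta=(1,\dots,1)$, so that $M\delta=\delta$. Let $a>0$. At $(0,-a\delta)$, the block $([N])$ is admissible and leads to $(0,-(a+1)\delta)$. The block $(\emptyset,[N])$ is also admissible there. It leads through $((a+1)\delta/\mu,0)$ to $P_*$.

Every concatenation of these blocks, followed by the reset word, is therefore admissible at $P_*$. The total weight $a_k$ of the concatenations of length $k$ satisfies $a_k=2^N(a_{k-1}+a_{k-2})$. Its growth rate is $1+\sqrt3$ for $N=1$ and $2+2\sqrt2$ for $N=2$. Apply Lemma 2 and let $k\to\infty$. ∎

### 4.1. The Rulkov map

**Theorem 3.** *If $0<\mu\le1/100$, then $H_1(\mu)=\log(1+\sqrt3)$.*

*Proof.* Put $\gamma=1+\sqrt3$. By Lemma 3, it remains to show that $h(F)\le\log\gamma$ for all $\alpha$ and $\sigma$.

If $\alpha\le1$, then $\|DF\|^2\le\frac{27}{64}+2+\mu^2<\frac52$. A planar map with Lipschitz constant $\Lambda\ge1$ has entropy at most $2\log\Lambda$ on compact invariant sets [14, §3.2]. Hence $h(F)\le\log\frac52<\log\gamma$.

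Now let $\alpha>1$. Dividing $x,y,\sigma$ by $\alpha^{1/3}$ gives

$$
X_{n+1}=U(X_n)+Y_n,\qquad Y_{n+1}=Y_n+\mu(s-X_n),\qquad U(X)=\frac1{\kappa+X^2},
$$

with $\kappa=\alpha^{-2/3}<1$. Put $b=5.7$. We say that an orbit has a *high pair* at time $n$ if $X_n>b$ and $X_{n+1}>b$. We attach the symbols $-,0,+$ to the intervals $(-\infty,-1]$, $[-1,1]$ and $[1,\infty)$.

*Step 1: orbits with high pairs.* Consider a bounded orbit, indexed by $\mathbb Z$, that has high pairs at arbitrarily negative times. We claim that either $X_n\ge1$ for all large $n$, or $(X_n)$ follows a concatenation of the blocks $(-)$ and $(0,+,+)$.

Let $\lambda=(1+\sqrt{1-4\mu})/2>0.9898$, so that $\lambda(1-\lambda)=\mu$. The sequence $Z_n=s-Y_n$ satisfies

$$
Z_{n+1}-\lambda Z_n=(1-\lambda)(Z_n-\lambda Z_{n-1})+\mu U(X_{n-1}).
$$

Boundedness in the past gives first $Z_{n+1}\ge\lambda Z_n$ and then $Z_n\ge0$. With $g=(1-\lambda)s$, this means

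$$
Y_n\le s,\qquad Y_{n+1}\le\lambda Y_n+g .
\tag{13}
$$

At a high pair, $Y_n>b-b^{-2}>5.66$. In particular $s>2$ and $g>0$.

The region $\mathcal T=\{|X|\ge1,\ Y\ge1,\ X\le2Y\}$ is forward invariant. Indeed, on $\mathcal T$,

$$
Y'-1\ge(1-2\mu)(Y-1)\ge\tfrac12(Y-1),\qquad 1\le X'\le Y+1\le2Y'.
$$

If the orbit meets $\mathcal T$, the first alternative holds. Assume that it does not.

Then $Y_n\le1+2g$ for all $n$. Otherwise (13) gives $Y_{n-1},Y_{n-2}>1$, so $X_n,X_{n-1}>1$. Since the orbit avoids $\mathcal T$, we get $2Y_n<X_n\le Y_{n-1}+1$. Thus $Y_{n-1}-1>2(Y_n-1)$, and repeating the argument contradicts boundedness.

Comparing this bound with a high pair gives $g>2.33$. If $|X_{n-2}|\ge1$, then $X_{n-1}\le2+2g$. Since $\mu s=\lambda g$, we obtain

$$
|X_{n-2}|\ge1\quad\Longrightarrow\quad Y_n-Y_{n-1}\ge(\lambda-2\mu)g-2\mu>2.2 .
\tag{14}
$$

Call $n$ *ready* if $|X_{n-2}|,|X_{n-1}|\ge1$ and, in addition, $X_{n-1}>3$ or $Y_{n-1}>X_{n-1}+1.2$. A high pair at time $n-2$ makes $n$ ready. At a ready time, (14) gives $Y_n>X_n+1.2$. There are three cases.

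- If $X_n\ge1$, the orbit is in $\mathcal T$, which was excluded.
- If $X_n\le-1$, then $n+1$ is ready.
- If $|X_n|<1$, then $Y_{n-1}>-1.2$. This follows from $U(X_{n-1})<0.2$ when $|X_{n-1}|\ge2.4$, and from $Y_{n-1}>X_{n-1}+1.2$ otherwise. By (14), $Y_n>1$ and $Y_{n+1}>3.2$. Hence $X_{n+1}>1$ and $X_{n+2}>3$, and $n+3$ is ready.

This proves the claim.

*Step 2: three invariant sets.* Let $K\subset[-r,r]^2$, with $r>b$, be compact and forward invariant. Define compact forward invariant subsets of $K$ by the following conditions on the forward orbit:

- $K_0$: there is no high pair;
- $K_1$: $X_n\ge1$ for all $n\ge0$;
- $K_2$: $(X_n)$ follows a tail of a concatenation of $(-)$ and $(0,+,+)$.

Take an ergodic measure on $K$. In its natural extension, either almost no orbit has a high pair, or almost every orbit has high pairs at arbitrarily negative times. By Step 1, the measure is carried by one of the $K_i$. By the variational principle and Lemma 1, it suffices to prove $D_T=O(\gamma^T)$ for each $K_i$, with $\eta$ small.

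*Step 3: counting backward orbits.* The complex preimages of $(X',Y')$ correspond to the roots of

$$
\varphi(X):=U(X)+\mu X=X'-Y'+\mu s .
$$

There are at most three. On $\mathbb R$, $\varphi'$ has the sign of the convex polynomial $\mu(\kappa+X^2)^2-2X$. This polynomial is positive for $X\le0$. It is negative at $1$, and also at $b$ because $33.49^2/100<11.4$. So $\varphi'$ has exactly two real zeros, both simple: one in $(0,1)$ and one in $(b,\infty)$.

If a compact real interval contains $k$ of these zeros, then $\varphi$ is at most $(k+1)$-to-one on a small complex neighbourhood of it. Otherwise, passing to a limit in the cubic equation would give a real value taken $k+2$ times on the interval, counting multiplicity. This contradicts Rolle's theorem.

For small $\eta$, the map $\varphi$ is therefore injective on the $\eta$-neighbourhood of $[-r,-1]$. It is at most two-to-one on the $\eta$-neighbourhood of $[-r,b]$, and on that of $[1,r]$.

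We claim that, for $m<T$, at most $O(\gamma^m)$ points of $\Omega_T$ have a given image under $F^m$.

For $K_1$ there are at most $2^m$.

For $K_2$, sum over the itineraries. A block $(-)$ allows one choice and a block $(0,+,+)$ allows at most eight. The growth rate is at most the positive root of $z^3=z^2+8$, which is less than $2.4$.

For $K_0$, call a complex number *low* if it lies within $\eta$ of $[-r,b]$. Along an orbit in $\Omega_T$, at least one of any two consecutive values of $X$ is low. Let $a_m$ be the largest number of backward chains of length $m$ with this property that issue from one point. If a point has three preimages, one of them is not low, and that one has at most two permitted preimages. Hence $a_m\le2a_{m-1}+2a_{m-2}$, which gives $a_m=O(\gamma^m)$.

*Step 4: counting regular points.* Let the initial state vary on a complex line. Let $P_k$ be the degree of $X_k$ as a rational function on this line. We have

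$$
X_k=U(X_{k-1})+Y_0+\mu\sum_{i=0}^{k-2}(s-X_i).
$$

By induction, $X_k$ is an affine function of the initial state plus a linear combination of $U(X_{k-1})$ and the $U(X_i)$ with $i\le k-3$. The term $U(X_{k-2})$ does not occur. Thus

$$
P_k\le1+2P_{k-1}+2\sum_{i=0}^{k-3}P_i .
$$

Since $2/\gamma+2/(\gamma^2(\gamma-1))<0.9$, induction gives $P_k\le10\gamma^k$. The degree of $Y_k=X_{k+1}-U(X_k)$ is also $O(\gamma^k)$.

Let $I$ consist of coordinates at times $m\le m'$, and let $p$ be a regular point in a given fibre of $\pi_I$. The first coordinate confines $F^mp$ to a line. On that line, $F^mp$ is a simple root of an equation of degree $O(\gamma^{m'-m})$. By Step 3, each root accounts for $O(\gamma^m)$ points $p$. Hence $D_T=O(\gamma^T)$. ∎

*Remark 2.* For identical neurons, the synchronized states of (2) evolve by (1) with gain $(N-1)\alpha$. The returning orbit constructed in [6] lies among these states. For $\mu\le1/100$, they carry entropy at most $\log(1+\sqrt3)$, whatever the value of $N$. By Lemma 3, two identical neurons can already exceed this value.

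### 4.2. The cross-coupled pair

**Theorem 4.** *For every $\mu\in(0,1)$, $\log(2+2\sqrt2)\le H_2(\mu)\le\log7$. The bound $h(F)\le\log7$ also holds when $\mu_1\neq\mu_2$.*

*Proof.* By Lemmas 1 and 3, it suffices to prove $D_T=O(7^T)$.

*Step 1: an intersection number.* Let $T\ge2$, and work in $\mathbb C^{4T}$ with coordinates $(x_{j,n},u_{j,n})$, where $j=1,2$ and $0\le n<T$. When the $u_{j,n}$ are free, the recurrence defines an affine subspace of dimension $2T+4$. It is parametrized by the $u_{j,n}$ and the initial state.

Fix a fibre of $\pi_I$ that has a regular point. Its four conditions cut out an affine subspace $E$ of dimension $2T$. The regular points give distinct transversal intersections of $E$ with the product $\Gamma$ of the curves $u_{j,n}=\alpha_jf(x_{j,n})$.

Take closures in $(\mathbb P^1)^{4T}$. Transversal intersections persist when $\overline\Gamma$ is moved slightly by an element of $\mathrm{PGL}_2(\mathbb C)^{4T}$. This group acts transitively, so a generic translate of $\overline\Gamma$ meets $\overline E$ in finitely many points [15], each with positive multiplicity. The number of regular points is therefore at most the intersection number $\overline E\cdot\overline\Gamma$.

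Each curve is the graph of a map of degree two. Its class in $\mathbb P^1\times\mathbb P^1$ is $2[x=\text{const}]+[u=\text{const}]$. Expanding the product gives

$$
\overline E\cdot\overline\Gamma=\sum_{(J_1,J_2)\text{ good}}2^{|J_1|+|J_2|}.
\tag{15}
$$

Here $J_1,J_2\subset\{0,\dots,T-1\}$. The pair is *good* if the functions $x_{j,n}$ for $n\in J_j$, together with $u_{j,n}$ for $n\notin J_j$, are affine coordinates on $E$.

*Step 2: counting good pairs.* For a good pair, the associated homogeneous linear system is square and invertible. It splits into two blocks, each of which must be square and invertible. In the first block, the unknowns are $x_{1,0}$, $y_{1,0}$ and the inputs $u_{2,n}$ with $n\in J_2$. The equations are $x_{1,n}=0$ for $n\in J_1$, and the homogeneous conditions of $I$ that concern neuron $1$. The second block is symmetric.

In block $j$, keep only the initial state and the inputs and equations at times before $n$. Let $k_j(n)$ be the number of unknowns kept minus the number of equations kept. The equations are independent, so $k_j(n)\ge0$ is the dimension of their solution space. For the same reason, $k_j(n)\ge1$ if $n\in J_j$.

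Also $k_j(n)\le2$. Otherwise some nonzero solution would have zero state at time $n$. Continuing it with zero inputs would give a nonzero solution of the whole block.

Thus $(k_1,k_2)$ performs a walk in $\{0,1,2\}^2$. At a time carrying no condition of $I$, its moves and their weights in (15) are as follows.

| Time $n$ belongs to | Move | Weight |
|---|---|---|
| neither set | stay | $1$ |
| both sets (requires $k_1,k_2\ge1$) | stay | $4$ |
| $J_1$ only | $(-1,+1)$ | $2$ |
| $J_2$ only | $(+1,-1)$ | $2$ |

Let $\psi=2$ on $\{1,2\}^2$ and $\psi=1$ elsewhere. The weighted sum of $\psi$ over the possible next states is $10$ from $(2,2)$, and $14$ from $(1,1)$, $(1,2)$ and $(2,1)$. From any other state it is at most $5$. It is thus always at most $7\psi$.

The at most four times carrying conditions of $I$, and the last time, contribute only a bounded factor. Hence the sum (15) is $O(7^T)$. ∎

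**Corollary 2.** *For every $\mu\in(0,1)$, $H_2(\mu)<2H_1(\mu)$. If $\mu\le1/100$ and $N\ge\max\{2/\mu,460\}$, then $H_N(\mu)>NH_1(\mu)$.*

*Proof.* The first statement follows from Lemma 3, Theorem 4 and $7<(1+\sqrt3)^2$. The second follows from Theorems 2 and 3, because $\log\frac3{1+\sqrt3}>0.0935>2/\sqrt{460}$. ∎

## 5. Conclusions

For each common slow rate $\mu\in(0,1)$, the maximal entropy per neuron of the cross-coupling tends to $\log3$. For $\mu\le1/100$ this exceeds the exact supremum $\log(1+\sqrt3)$ of an isolated neuron. A cross-coupled pair, in contrast, never reaches the supremum of two independent neurons.

The lower bounds use large gains and currents, far from the values usual in simulations. They concern repelling sets, and they give no information on the entropy seen from a typical initial condition.

Several questions remain open:

- the exact value of $H_2(\mu)$, and that of $H_1(\mu)$ for $\mu>1/100$;
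- whether the error $O_\mu(\sqrt N)$ in Theorem 2 can be reduced;
- whether $\log3$ per neuron can be approached with equal currents.

## Appendix A. Computational details in the proof of Theorem 2

We construct $A$ and $c_2,\dots,c_\ell>0$ satisfying (6) and (7).

**The case $\mu\le1/4$, $N\ge2/\mu$.** Take $A=1$ and solve

$$
c_\ell=\mu,\qquad c_m=\mu\Big(m+1+\sum_{i=2}^{m+1}c_i\Big)\quad(2\le m<\ell).
$$

The linear part of the right side has nonnegative entries. It is a contraction for the norm $\max_m2^{-m}|c_m|$, because $\mu(2^{m+2}-4)<2^m$. The Neumann series therefore gives a positive solution.

By construction, $Q_m=0$ for $3\le m\le\ell$, while $Q_2=2+c_2$ and $Q_{\ell+1}=\ell+C_\ell$. Thus $L=\ell-2$ and (7) holds. Condition (6) reduces to $(N-3)c_2>4$. Since $c_2>3\mu/(1-\mu)$,

$$
(N-3)c_2>\frac{6-9\mu}{1-\mu}\ge5 .
$$

**The case $1/4<\mu<1$.** For a sequence $E$, write $\mathcal LE_m=E_m-(E_{m-1}-E_{m-2})/\mu$. Then $Q_m=Am+\mathcal LC_m$.

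Choose $\mu'\in(1/4,\mu)$. Let $E_m=0$ for $m\le0$, let $E_1=1$, and let $E_m=(E_{m-1}-E_{m-2})/\mu'$ for $m\ge2$. The characteristic roots are not real, so there is a first $q\ge1$ with $E_{q+1}\le E_q$. Replace all terms after $E_q$ by $E_q$, and divide the sequence by $E_q$. The new sequence is nondecreasing. Since $\mu'<\mu$, it satisfies

$$
E_m=1\quad(m\ge q),\qquad\mathcal LE_m>0\quad(m\ge1),\qquad\mathcal LE_m=1\quad(m\ge q+2).
$$

As $1/\mu>1$, we can fix an integer $p\ge q+2$ so large that

$$
(p+1/\mu)\,\mathcal LE_{m-1}>m\qquad(2\le m\le p+1).
$$

Let $N$ be so large that $k=\ell-q-1\ge p+2$. Put $A=-1$ and

$$
C_m=(p+1/\mu)E_{m-1}+\max(m-p,0)+2E_{m-k}\quad(m\le\ell),\qquad C_{\ell+1}=C_\ell .
$$

Substitution gives

$$
Q_m>0\quad(2\le m\le p+1),\qquad Q_m=2\mathcal LE_{m-k}\quad(p+2\le m\le\ell),\qquad Q_{\ell+1}=1.
$$

Moreover $A(\ell+2+\mu)+C_\ell=1/\mu-\mu>0$. So (7) holds, and $L=k-p-1=\ell-O_\mu(1)$.

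The increments $c_m=C_m-C_{m-1}$ are nonnegative, and they are at least $1$ for $p<m\le\ell$. To make the earlier ones positive, replace $C_m$, for $1\le m\le p$, by

$$
(1-\zeta)C_m+\zeta\,C_p\,\frac{m-1}{p-1}.
$$

This leaves $C_1$ and $C_p$ unchanged and affects only $Q_2,\dots,Q_{p+1}$. These remain positive for a small $\zeta>0$ that depends only on $\mu$.

The numbers $c_2,\dots,c_\ell$ now have a positive lower bound, and the $Q_m$ have an upper bound, both independent of $N$. Since $\ell=\lceil2\sqrt N\rceil$, condition (6) holds for all large $N$.
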